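# Optimal Transport Is Exactly Minimax for Gaussian Nudge Priors in a Linear Model with Many Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

A nudge policy distributes small treatment shifts over a population while keeping their marginal law, the nudge prior, fixed. Marmarelis et al. (2024) learn such policies by optimal transport on doubly robust scores. We determine how far this approach can be improved in a partially linear Gaussian model with $K$ strata of $m$ units, effects comparable to their standard errors, and $K,m\to\infty$. For every prior with finite second moment, the minimax regret is asymptotically at least $c_\star w/\sqrt m$. Here $w$ is the maximal correlation of the prior with a standard Gaussian, and $c_\star=((\sqrt5-1)/2)^{5/2}\approx0.3003$. In every fixed dimension, this bound is tight if and only if the prior is Gaussian. Transport on stratum-averaged scores then attains it, under a product-rate condition on the nuisances. For log-concave priors the same learner is within a factor $5/3$ of optimal. The upper bounds come from a new result in optimal transport: the squared Wasserstein distance from the heat flow of any law with finite second moment to a fixed log-concave law is convex in time.

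## 1 INTRODUCTION

When an intervention budget is expressed as a distribution, policy learning becomes a matching problem. Marmarelis et al. (2024) fix a prior $p$ over treatment shifts, estimate the effect of each shift by a doubly robust pseudo-outcome, and allocate the shifts by optimal transport. Their analysis controls the error caused by the nuisance estimates. It leaves open how much is lost to sampling noise, and whether another learner could lose less.

There is reason to expect an improvement. The marginal constraint ties all decisions together, so a learner might profit from shrinking the estimates, learning their distribution, or regularizing the transport plan. In the model of §2, we show that for a Gaussian prior none of these changes improves the worst-case regret, even by a constant factor. We find that regret exactly, and show that every non-Gaussian prior has a strictly larger constant (§4). The main step is an inequality for transport along the heat flow (§3).

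**Example (regional programs).** Suppose each of many regions has $m$ records of $d$ continuous program inputs and one outcome. Given the covariates, the inputs vary independently with standard deviation $v$ and the outcome noise has standard deviation $\sigma$. The planner must hand out adjustments distributed as $N(0,a^2I_d)$. Under Assumptions 1 and 2 below, the minimax regret per unit is asymptotic to $c_\star\,d\,a\sigma/(v\sqrt m)$.

**Relation to policy learning.** We use the local scaling of Hirano and Porter (2009). The closest exact result is that of Koch et al. (2026), who find the minimax regret for many strata with weak signals. Their treatments are binary and unconstrained, so the problem separates across strata, and the constant is $\max_t t\Phi(-t)$. Under a marginal constraint, Sunada and Izumi (2025) prove average-risk optimality for a parameter of fixed dimension, and Hazard and Kitagawa (2025) give regret upper bounds for regularized matching. We know of no earlier exact minimax constant for a many-strata problem with a prescribed marginal.

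**Relation to heat-flow inequalities.** Han and Zhu (2026) prove that the squared Wasserstein distance is convex in time when two log-concave laws both follow the heat flow. We need a different statement, in which the target is fixed and the evolving law is arbitrary, because an adversary chooses it. Our inequality resembles the concavity of entropy power (Costa, 1985). Its Gaussian case in dimension one can be deduced from the reverse Bobkov inequality of Barthe and Maurey (2000). That argument relies on the ordering of the real line.

## 2 REGRET OF NUDGE POLICIES

### 2.1 Problem Setup

Fix the treatment dimension $d$ and a nudge prior $p$ on $\mathbb R^d$. We assume that $p$ is not a point mass and that $\|p\|^2\triangleq\int|\xi|^2\,dp<\infty$. Gaussian and log-concave priors may have any mean and may be degenerate. We write $\gamma_t=N(0,tI_d)$ and $\gamma=\gamma_1$.

**Assumption 1** (Stratified Linear Effects). There are $K$ independent strata, each with $m$ i.i.d. units. In stratum $u$,
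$$T=e(X)+V,\qquad Y(t)=b(X)+\theta_u\cdot(t-e(X))+\varepsilon,$$
where $X$, $V\sim\gamma$ and $\varepsilon\sim N(0,1)$ are independent, and $X$ includes the stratum label. We observe $(Y(T),T,X)$.

A known treatment covariance and outcome variance reduce to this case by a change of units. The effect of a nudge $\xi$ in stratum $u$ is $\theta_u\cdot\xi$.

**Assumption 2** (Weak Signals and Pilots). For a fixed $B\ge1$,
$$\frac mK\sum_u|\theta_u|^2\le Bd.$$
The learner has fixed pilot functions $\hat e,\hat b$, for instance from a separate sample. In every stratum, $\|e-\hat e\|_{L^4}\le r_e$ and $\|b-\hat b\|_{L^4}\le r_b$, where $r_e,r_b\to0$ and $\sqrt m\,r_er_b\to0$.

All limits are taken as $K,m\to\infty$, at any relative rate.

**Definition 1** (Regret). A policy is a family of laws $(\pi_u)$ with $K^{-1}\sum_u\pi_u=p$. If $\bar\xi_u$ is the mean of $\pi_u$, the policy effect is $\mathcal V(\pi)=K^{-1}\sum_u\theta_u\cdot\bar\xi_u$. Let $\mathcal V^\star$ be its maximum. A learner $\tilde\pi$, possibly randomized, has regret
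$$\mathrm{Reg}(\tilde\pi)=\mathcal V^\star-\mathbb E\,\mathcal V(\tilde\pi).$$
The minimax regret $\mathcal R_{K,m}$ is the infimum over learners of the supremum of the regret over all $(\theta,e,b)$ allowed by Assumption 2.

Our results are expressed through the *maximal correlation*
$$\mathsf M(\nu)\triangleq\sup\{\mathbb E[\Theta\cdot\xi]:\Theta\sim\nu,\ \xi\sim p\},\qquad w\triangleq\mathsf M(\gamma)>0.$$
Thus $\mathcal V^\star=\mathsf M(\mathrm{emp}\,\theta)$, where $\mathrm{emp}$ denotes the empirical law over strata. For a Gaussian prior with covariance $\Sigma$, we have $w=\operatorname{tr}\Sigma^{1/2}$.

### 2.2 Pooled `OT` Learner

Take the pseudo-outcome of Marmarelis et al. (2024, Equation 1), with outcome model $\hat b(X)$ and propensity ratio $\exp\{\xi\cdot(T-\hat e(X))\}$. Its gradient at $\xi=0$ is a product of residuals, as in Robinson (1988). Averaging within a stratum gives
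$$\hat\theta_u=\frac1m\sum_{j\in u}\big(T_j-\hat e(X_j)\big)\big(Y_j-\hat b(X_j)\big).$$
The *pooled* `OT` *learner* $\hat\pi$ is any measurable maximizer of $K^{-1}\sum_u\hat\theta_u\cdot\bar\xi_u$ over policies. The maximum, $\hat{\mathcal V}$, is the policy effect that it reports. This is their transport program, applied to linearized scores that have first been pooled.

## 3 TRANSPORT ALONG THE HEAT FLOW

Suppose the true effects are $\Theta\sim\nu$ and we observe $\Theta+N$, with $N\sim\gamma$ independent of $\Theta$. Define
$$F(t)\triangleq\mathsf M(\nu*\gamma_t),\qquad \beta\triangleq2F'(1).$$
An oracle earns $F(0)$. Transport on the noisy values reports $F(1)$, of which $\beta$ is correlation with the noise. Its loss is therefore $\beta-[F(1)-F(0)]$. To bound this loss we must show that a large slope at $t=1$ forces $F$ to have risen substantially beforehand.

**Theorem 1** (Concavity in the Noise Variance). *Let $\nu$ be any law on $\mathbb R^d$ with finite second moment.*

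*(a) If $p$ is log-concave, then $F$ is concave on $[0,\infty)$. Equivalently, $t\mapsto W_2^2(\nu*\gamma_t,p)$ is convex. Moreover, $F$ is differentiable on $(0,\infty)$, $0\le\beta\le w$, and $F(1)-F(0)\ge\beta/2$.*

*(b) If $p$ is Gaussian, then*
$$F(1)-F(0)\ \ge\ \frac{\beta}{1+\sqrt{1-\beta^2/w^2}}, \tag{1}$$
*with equality for every $\nu=N(0,\tau^2I_d)$.*

The equivalence in (a) holds because $W_2^2(\nu*\gamma_t,p)+2F(t)$ is affine in $t$. Part (b) is the integrated form of $F''\le-2(F')^3/w^2$.

**Remark (log-concavity).** The hypothesis on $p$ cannot be dropped. If $\nu$ and $p$ are both uniform on $\{-1,1\}$, then $F(t)=\mathbb E|1+\sqrt tN|$. This function is strictly increasing with $F'(0)=0$, so it is not concave.

**Idea of the proof.** The second variation of $F$ contains a positive term. It is the squared distance of a certain one-form from the exact forms, measured in the Hessian metric of the transport potential. This term is zero when $d=1$. In higher dimensions we bound it by a Bochner identity for two-forms, and the bound is absorbed by the negative terms.

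The second variation of transport cost is studied by Caja-Lopez et al. (2026), and the Hessian metric by Kolesnikov (2014). Our estimate is a real version of the $L^2$ method of Hörmander (1965) and Demailly (1982). It was suggested by the Hodge–Riemann relations in degree two, whose link with convex potentials goes back to Gromov (1990). We derive the identities we need directly.

## 4 MINIMAX PROPERTIES

The first lemma connects the learner to §3.

**Lemma 1** (Pooled Transport). *Under Assumptions 1 and 2, define $F$ and $\beta$ from $\nu=\mathrm{emp}(\sqrt m\,\theta)$. Uniformly over the model,*
$$\sqrt m\,(\mathbb E\hat{\mathcal V}-\mathcal V^\star)=F(1)-F(0)+o(1).$$
*If $p$ is log-concave, then also uniformly,*
$$\sqrt m\,\mathrm{Reg}(\hat\pi)\le\beta-[F(1)-F(0)]+o(1).$$

The next two lemmas limit what any learner can achieve. For $\Theta\sim\nu$, let $\hat\nu$ be the law of $\mathbb E[\Theta\mid\Theta+N]$. Put
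$$\kappa=\frac{\sqrt5-1}2,\qquad c_\star=\kappa^{5/2}.$$

**Lemma 2** (Bayes Bound). *If $\int|x|^2d\nu<Bd$, then $\liminf\sqrt m\,\mathcal R_{K,m}\ge\mathsf M(\nu)-\mathsf M(\hat\nu)$. This holds even when the pilots are exact.*

**Lemma 3** (Hard Effect Distributions). *For $\nu=N(0,\kappa I_d)$, we have $\mathsf M(\nu)-\mathsf M(\hat\nu)=c_\star w$. If $p$ is not Gaussian, some $\nu$ with $\int|x|^2d\nu<d$ gives a strictly larger value.*

**Theorem 2** (Exact Minimax Regret). *Under Assumptions 1 and 2, in every fixed dimension:*

*(a) For every prior, $\liminf\sqrt m\,\mathcal R_{K,m}\ge c_\star w$. The inequality is strict unless $p$ is Gaussian.*

*(b) If $p$ is Gaussian, with any covariance, then*
$$\lim\sqrt m\,\mathcal R_{K,m}=\lim\sqrt m\,\sup\mathrm{Reg}(\hat\pi)=c_\star w.$$

*(c) If $p$ is log-concave, then $\limsup\sqrt m\,\sup\mathrm{Reg}(\hat\pi)\le w/2<\tfrac53c_\star w$.*

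The scale $w$ has an operational meaning. For a centered prior, it is the oracle's gain when the effects are standard Gaussian. Among priors offering the same such gain, the Gaussian ones have the smallest asymptotic minimax regret.

The learner's assessment of its own policy is less reliable than the policy.

**Corollary 2.1** (Optimism). *If $\theta=0$, every policy has zero effect, yet $\sqrt m\,\mathbb E\hat{\mathcal V}\to w$. If $p$ is log-concave, then uniformly over the model,*
$$\mathbb E\hat{\mathcal V}-\mathcal V^\star\ \ge\ \mathrm{Reg}(\hat\pi)-o(m^{-1/2}).$$

## 5 DISCUSSION

Marmarelis et al. (2024, Theorem 1) split the error of the reported effect into a product of nuisance errors, a nonpositive term, and a discretization term. They interpret the estimate as tending to be conservative. For the pooled program, Corollary 2.1 shows that the last term can dominate. With exact pilots and no effects, the report is too high by about $w/\sqrt m$, however many strata there are. For log-concave priors, the report exceeds even the oracle's value, to first order by at least the learner's regret.

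**Scope.** The exact constant relies on linear effects, strata of equal size, and a common Gaussian noise law. The effects are unrelated across strata, so smoothness in the covariates could permit smaller regret. The lower bound concerns policies that meet the marginal constraint exactly. It does not cover the relaxation in which units may be left unnudged.

**Future work.** We have not determined the minimax constant for any non-Gaussian prior. We also do not know whether $1/2$ is the best constant in Theorem 2(c).

## 6 CONCLUSION

In the stratified linear model with weak signals and a Gaussian nudge prior, transport on pooled doubly robust scores is asymptotically minimax, with regret $c_\star w/\sqrt m$. No other family of priors achieves this constant. The proof rests on convexity of the squared Wasserstein distance along the heat flow, which holds for every log-concave target.

## References

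F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Annales de l'IHP Probabilités et Statistiques*, 36(4):419–434, 2000.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214(3):547–563, 2000.

F.-U. Caja-Lopez, M. G. Delgadino, and J. Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge-Kantorovich distance. arXiv:2605.24232, 2026.

S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954, 2022.

D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. arXiv:1902.07621, 2019.

M. H. M. Costa. A new entropy power inequality. *IEEE Transactions on Information Theory*, 31(6):751–760, 1985.

J.-P. Demailly. Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète. *Annales scientifiques de l'ENS*, 15(3):457–511, 1982.

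M. Gromov. Convex sets and Kähler manifolds. In *Advances in Differential Geometry and Topology*, pages 1–38. World Scientific, 1990.

B.-X. Han and Z.-N. Zhu. Transport stability and Wasserstein proximal maps: A coupled Bochner approach. arXiv:2611.40681, 2026.

Y. Hazard and T. Kitagawa. Who with whom? Learning optimal matching policies. arXiv:2507.13567, 2025.

K. Hirano and J. R. Porter. Asymptotics for statistical treatment rules. *Econometrica*, 77(5):1683–1701, 2009.

L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Mathematica*, 113:89–152, 1965.

B. Koch, W. Chou, A. Bibaut, and N. Kallus. Policy learning with weak signals. arXiv:2610.10167, 2026.

A. V. Kolesnikov. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. *Discrete and Continuous Dynamical Systems*, 34(4):1511–1532, 2014.

M. G. Marmarelis, F. Morstatter, A. Galstyan, and G. Ver Steeg. Policy learning for localized interventions from observational data. In *AISTATS*, PMLR 238, 2024.

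P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 56(4):931–954, 1988.

K. Sunada and K. Izumi. Optimal treatment assignment rules under capacity constraints. arXiv:2506.12225, 2025.

## A PROOFS

### A.1 Proof of Theorem 1

**Step 1: reduction to regular laws.** Put
$$f(r)\triangleq F(r^2)=\sup\mathbb E[(\Theta+rN)\cdot\xi],$$
where $\xi\sim p$ may have any joint law with $(\Theta,N)$. As a supremum of affine functions, $f$ is convex. Taking $\xi$ independent of $N$ gives $f(r)\ge f(0)$, and $f(r+h)\le f(r)+hw$ for $h\geq 0$. So the slopes of $f$ lie in $[0,w]$.

If $F$ is concave, its one-sided derivatives at any $t>0$ are then ordered in both directions, and hence agree. It follows that $\beta=f'(1)\in[0,w]$ and $F(1)-F(0)\ge\beta/2$. It remains to prove concavity and (1).

By Cauchy–Schwarz, maximal correlation is jointly $W_2$-continuous in $(\nu,p)$. Approximate $\nu$ by finitely supported laws, and $p$ by the laws proportional to $(p*\gamma_{1/n})\,e^{-|z|^2/(2n)}$. These have smooth potentials with Hessians between $I/n$ and $(n+1/n)I$, and they are Gaussian if $p$ is. Concavity passes to the limit. So does (1), since derivatives of convex functions converge wherever the limit is differentiable.

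We may therefore assume that $\nu$ has finite support and that $p=e^{-W}$, with $W$ smooth and
$$R^{-2}\preceq S\triangleq\nabla^2W\preceq CI$$
for a fixed matrix $R\succ0$. For Gaussian $p$ we take $R^2$ to be its covariance, so that $\operatorname{tr}R=w$.

**Step 2: notation.** Fix $t>0$. Let $\rho$ be the density of $\nu*\gamma_t$, and let $s=\nabla_y\log\rho$. The Hessian $\nabla_y^2\log\rho$ equals $t^{-2}$ times a posterior covariance of $\Theta$, minus $I/t$. It is therefore bounded, and $s$ grows at most linearly.

Let $z=\nabla\phi(y)$ be the Brenier map from $\rho$ to $p$. We use two published facts.

- The Brenier map between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism of $\mathbb R^d$ (Cordero-Erausquin and Figalli, 2019, Corollary 5).
- It is Lipschitz if the source's negative log-density has Hessian bounded above and the target's has Hessian bounded below by a positive multiple of $I$ (Caffarelli, 2000; see Chewi and Pooladian, 2022, Theorem 1).

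Thus $H=\nabla_y^2\phi$ is smooth, positive definite and bounded.

We regard everything as a function of $z$. In this subsection $\partial_i=\partial/\partial z_i$, $\mathbb E$ is integration against $p$, and repeated indices are summed. We have $\nabla_y=H\nabla_z$. Put $g=H^{-1}=\nabla^2\phi^*$, so that $\partial_kg_{ij}$ is symmetric in all three indices.

The operator $\delta_j=\partial_j-(\partial_jW)$ is minus the adjoint of $\partial_j$ in $L^2(p)$, and
$$\partial_k\delta_j=\delta_j\partial_k-S_{jk}.$$
For $\psi\in C_c^\infty$, integration by parts in $y$ gives $\mathbb E[\psi s_i]=-\mathbb E[H_{ij}\partial_j\psi]$. Hence $s_i=\delta_jH_{ij}$. For every smooth, compactly supported matrix field $\Omega$, it follows that
$$-\mathbb E[\Omega^{ik}\partial_ks_i]=\mathbb E\big[\operatorname{tr}(\Omega SH)+\partial_j\Omega^{ik}\,\partial_kH_{ij}\big]. \tag{2}$$

Expressions involving the eigenvalues $\lambda_i$ of $H$ are evaluated pointwise in an orthonormal eigenbasis, with sums written out. Let $\phi_{ijk}$ denote third derivatives in $y$. Then $\partial_kH_{ij}=\phi_{ijk}/\lambda_k$. Define
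$$q_1=\sum_{ijk}\frac{\phi_{ijk}^2}{\lambda_j},\qquad q_2=\sum_{ijk}\frac{\lambda_i\,\phi_{ijk}^2}{\lambda_j\lambda_k}.$$
Finally, let $\chi_n(z)=\chi(z/n)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one near the origin.

**Step 3: a trace identity.** We claim that $q_1$ and $q_2$ are integrable and that
$$\mathbb E\operatorname{tr}(H\nabla_y^2\log\rho)=-\mathbb E[\operatorname{tr}(H^3S)+q_1+q_2]. \tag{3}$$
Identities of this kind are familiar from Kolesnikov (2014).

The integrand on the left is bounded and equals $(H^2)_{ik}\partial_ks_i$. Apply (2) with $\Omega=\chi_n^2H^2$. The main derivative term is
$$\partial_j(H^2)_{ik}\,\partial_kH_{ij}=\sum_{ijk}\frac{(\lambda_i+\lambda_k)\phi_{ijk}^2}{\lambda_j\lambda_k}=q_2+q_1.$$
The term in which the cutoff is differentiated is $2\chi_n\sum_{ij}(\partial_j\chi_n)\lambda_i\phi_{iij}$. Since $H$ is bounded, its absolute value is at most $Cn^{-1}\chi_n\sqrt{q_1}$. Therefore
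$$\mathbb E[\chi_n^2(q_1+q_2)]\le C+Cn^{-1}\big(\mathbb E[\chi_n^2q_1]\big)^{1/2}.$$
Fatou's lemma gives integrability, and letting $n\to\infty$ gives (3).

**Step 4: a Bochner identity for two-forms.** Give differential forms on $z$-space the pointwise inner product of the metric $g$, integrated against $p$. For example, a one-form has $\|\alpha\|^2=\mathbb E[H_{ij}\alpha_i\alpha_j]$. Let $\mathrm d^*$ be the formal adjoint of the exterior derivative $\mathrm d$.

Every smooth, compactly supported two-form has components $\omega_{ab}=g_{ai}g_{bj}\Omega^{ij}$ with $\Omega$ antisymmetric. Put $v^i=\delta_j\Omega^{ij}$. For a smooth one-form $\alpha$,
$$\langle\mathrm d\alpha,\omega\rangle=\mathbb E[\Omega^{ab}\partial_a\alpha_b]=\mathbb E[\alpha_iv^i],$$
so $(\mathrm d^*\omega)_a=g_{ai}v^i$. With $A_{j,ik}=\sqrt{\lambda_j/(\lambda_i\lambda_k)}\;\partial_j\Omega^{ik}$, we claim that
$$\|\mathrm d^*\omega\|^2+\|\mathrm d\omega\|^2=\mathbb E\Big[\operatorname{tr}(g\Omega S\Omega^\top)+\tfrac12\sum_{ijk}A_{j,ik}^2\Big]. \tag{4}$$

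For the first term, integrate by parts twice. Each time, the derivative of $g$ is contracted with an antisymmetric pair of indices and vanishes:
$$\begin{aligned}\|\mathrm d^*\omega\|^2&=-\mathbb E[g_{ik}\Omega^{ij}\partial_j\delta_l\Omega^{kl}]\\&=\mathbb E[\operatorname{tr}(g\Omega S\Omega^\top)+g_{ik}\,\partial_l\Omega^{ij}\,\partial_j\Omega^{kl}]\\&=\mathbb E\Big[\operatorname{tr}(g\Omega S\Omega^\top)+\sum_{abc}A_{c,ab}A_{b,ac}\Big].\end{aligned}$$

For the second, $(\mathrm d\omega)_{cab}$ is the cyclic sum of $\partial_c\omega_{ab}$. The terms that differentiate $g$ are
$$(\partial_cg_{ai}\,g_{bj}-\partial_cg_{bi}\,g_{aj})\,\Omega^{ij},$$
and their cyclic sum is zero by the symmetry of $\partial g$. In the $g$-orthonormal frame $\sqrt{\lambda_a}\,\partial_a$, the components of $\mathrm d\omega$ are thus $A_{c,ab}+A_{a,bc}+A_{b,ca}$. Hence
$$|\mathrm d\omega|^2=\tfrac16\sum_{abc}(A_{c,ab}+A_{a,bc}+A_{b,ca})^2=\tfrac12\sum_{abc}A_{c,ab}^2-\sum_{abc}A_{c,ab}A_{b,ac}.$$
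Adding the two expressions proves (4).

**Step 5: distance from exact forms.** Let $\mathsf s=s_i\,\mathrm dz^i$, which has finite norm. We claim that
$$\inf_{\psi\in C_c^\infty}\|\mathsf s-\mathrm d\psi\|^2\le D\triangleq\mathbb E\Big[\operatorname{tr}(H^3S)-\frac{(\operatorname{tr}H)^3}{(\operatorname{tr}R)^2}+q_2-q_1\Big]. \tag{5}$$

We first show that, for every test two-form $\omega$,
$$2\langle\mathsf s,\mathrm d^*\omega\rangle-\|\mathrm d^*\omega\|^2-\|\mathrm d\omega\|^2\le D. \tag{6}$$
The pairing $\langle\mathsf s,\mathrm d^*\omega\rangle$ is the left side of (2). So (2) and (4) express the left side of (6) as an integral, whose integrand we bound pointwise.

Consider the terms with derivatives of $\Omega$. By antisymmetry, $\partial_j\Omega^{ik}\partial_kH_{ij}=\sum A_{j,ik}c_{j,ik}$, where
$$c_{j,ik}=\tfrac12\phi_{ijk}\Big(\frac1{\lambda_k}-\frac1{\lambda_i}\Big)\sqrt{\frac{\lambda_i\lambda_k}{\lambda_j}}.$$
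These terms therefore contribute
$$\sum\big(2Ac-\tfrac12A^2\big)\le2\sum c^2=\tfrac12\sum_{ijk}\frac{\phi_{ijk}^2}{\lambda_j}\Big(\frac{\lambda_i}{\lambda_k}+\frac{\lambda_k}{\lambda_i}-2\Big)=q_2-q_1.$$

For the remaining terms, put $Q=H^2-\Omega$ and complete the square:
$$2\operatorname{tr}(\Omega SH)-\operatorname{tr}(g\Omega S\Omega^\top)=\operatorname{tr}(H^3S)-\operatorname{tr}(gQSQ^\top).$$
We have $S\succeq R^{-2}$ and $\operatorname{tr}(\Omega R^{-1})=0$. Two applications of Cauchy–Schwarz give
$$\operatorname{tr}(gQSQ^\top)\ge\|H^{-1/2}QR^{-1}\|_F^2\ge\frac{\big(\operatorname{tr}(H^2R^{-1})\big)^2}{\operatorname{tr}H}\ge\frac{(\operatorname{tr}H)^3}{(\operatorname{tr}R)^2}.$$
This proves (6). Taking $\omega=0$ shows that $D\ge0$.

Rescaling $\omega$ in (6) gives
$$\langle\mathsf s,\mathrm d^*\omega\rangle^2\le D\big(\|\mathrm d^*\omega\|^2+\|\mathrm d\omega\|^2\big).$$
By the Riesz representation theorem, there are a one-form $\alpha$ and a three-form $\zeta$ with $\|\alpha\|^2+\|\zeta\|^2\le D$ such that
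$$\langle\mathsf s-\alpha,\mathrm d^*\omega\rangle=\langle\zeta,\mathrm d\omega\rangle\quad\text{for all test forms }\omega.$$
In the sense of distributions, $\eta\triangleq\mathrm d(\mathsf s-\alpha)=\mathrm d^*\zeta$. Thus $\mathrm d\eta=0$ and $\mathrm d^*\eta=0$, so $\eta$ is smooth by elliptic regularity.

Because $H$ is bounded, $|\mathrm d\chi_n|\le C/n$. Using $\mathrm d^*\eta=0$,
$$\|\chi_n\eta\|^2=\langle\mathsf s-\alpha,\mathrm d^*(\chi_n^2\eta)\rangle\le\frac{2C}n\,\|\mathsf s-\alpha\|\,\|\chi_n\eta\|.$$
Letting $n\to\infty$ shows that $\eta=0$. So $\mathsf s-\alpha$ is closed on $\mathbb R^d$, and equals $\mathrm d\psi_0$ for some $\psi_0\in H^1_{\rm loc}$.

Finally, $\mathrm d\psi_0$ is a limit in norm of differentials of $C_c^\infty$ functions. To see this, truncate $\psi_0$ at levels $\pm k$, multiply by $\chi_n$ with $n\gg k$, and mollify. Since $\|\alpha\|^2\le D$, this proves (5).

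**Step 6: the second variation.** For $\psi\in C_c^\infty$, viewed as a function of $y$, put $\phi_h=\phi+h\psi/2$. Define
$$J(h)=\int\phi_h\,d(\nu*\gamma_{t+h})+\int\phi_h^*\,dp.$$
By Kantorovich duality, $F(t+h)\le J(h)$, with equality at $h=0$.

For small $|h|$, the Hessian of $\phi_h$ is positive definite. The function $\phi_h^*$ is then smooth in $(h,z)$ and agrees with $\phi^*$ outside a fixed compact set. Its first two $h$-derivatives at zero are $-\psi/2$ and $|\mathrm d\psi|^2/4$. Also, $\phi$ grows at most quadratically and $\rho$ is a Schwartz function. The heat equation and integration by parts therefore give
$$2J'(0)=\mathbb E\operatorname{tr}H\triangleq a(t)>0$$
and
$$\begin{aligned}4J''(0)&=\int\operatorname{tr}(H\nabla_y^2\rho)\,dy-2\langle\mathsf s,\mathrm d\psi\rangle+\|\mathrm d\psi\|^2\\&=\mathbb E\operatorname{tr}(H\nabla_y^2\log\rho)+\|\mathsf s-\mathrm d\psi\|^2.\end{aligned}$$
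The last line uses $\nabla^2\rho/\rho=\nabla^2\log\rho+ss^\top$. By (3), (5) and Jensen's inequality,
$$\inf_\psi4J''(0)\le-\frac{\mathbb E(\operatorname{tr}H)^3}{(\operatorname{tr}R)^2}-2\,\mathbb Eq_1\le-\frac{a(t)^3}{(\operatorname{tr}R)^2}.$$
Consequently, at every $t>0$,
$$F(t+h)\le F(t)+\frac h2\,a(t)-\frac{h^2}8\frac{a(t)^3}{(\operatorname{tr}R)^2}+o(h^2). \tag{7}$$

**Step 7: integration.** If the continuous function $F$ dipped below one of its chords, the difference would have an interior minimum. This contradicts (7), so $F$ is concave. By Step 1 it is differentiable, and (7) gives $2F'=a$. This proves (a).

Now let $p$ be Gaussian, so that $\operatorname{tr}R=w$. Wherever the nonincreasing function $a$ is differentiable, (7) gives $a'\le-a^3/(2w^2)$. Thus $w^2/a^2$ is nondecreasing, with derivative at least one almost everywhere.

Write $\beta=a(1)=w/\sqrt{1+\tau^2}$. For $0<t\le1$ we obtain $w^2/a(t)^2\le\tau^2+t$, and so
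$$F(1)-F(0)=\frac12\int_0^1a(t)\,dt\ge w\big(\sqrt{1+\tau^2}-\tau\big). \tag{8}$$
This is (1). For $\nu=N(0,\tau^2I)$ we have $F(t)=w\sqrt{\tau^2+t}$, which gives equality. ∎

### A.2 Proof of Lemma 1

**A law of large numbers.** Write $\|\nu\|$ for the root second moment of $\nu$. Splitting according to whether $|\xi|\le r$ gives
$$|\mathsf M(\nu)-\mathsf M(\nu')|\le rW_1(\nu,\nu')+(\|\nu\|+\|\nu'\|)\Big(\int_{|\xi|>r}|\xi|^2dp\Big)^{1/2}. \tag{9}$$
Let $Z_1,\dots,Z_K$ be independent with $K^{-1}\sum_u\mathbb E|Z_u|^2\le C$, and let $\bar\nu$ be the average of their laws. Then $\mathbb EW_1(\mathrm{emp}\,Z,\bar\nu)\to0$ uniformly over such arrays. Indeed, the moment bound controls the mass outside a large ball. The ball can be split into finitely many small cells, and each cell frequency has variance at most $1/K$. By (9),
$$\mathbb E|\mathsf M(\mathrm{emp}\,Z)-\mathsf M(\bar\nu)|\to0\quad\text{uniformly}. \tag{10}$$

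**Gaussian approximation.** Put $\vartheta=\sqrt m\,\theta$ and $\langle x,x'\rangle_K=K^{-1}\sum_ux_u\cdot x_u'$. The vectors
$$N_u=\frac{\sum_{j\in u}V_j\varepsilon_j}{(\sum_{j\in u}\varepsilon_j^2)^{1/2}}$$
are i.i.d. standard Gaussian, and $\mathbb E|m^{-1/2}\sum_{j\in u}V_j\varepsilon_j-N_u|^2\le2d/m$.

Let $D_e=e-\hat e$ and $D_b=b-\hat b$. Each summand of $\hat\theta_u$ equals $\theta_u+V\varepsilon$ plus the remainder
$$(VV^\top-I)\theta_u+VD_b+D_e(\theta_u\cdot V+\varepsilon)+D_eD_b.$$
The mean of this remainder has norm at most $r_er_b$. Once $r_e,r_b\le1$, its second moment is at most $C_d(|\theta_u|^2+r_e^2+r_b^2)$. By Assumption 2, uniformly over the model,
$$\sqrt m\,\hat\theta=\vartheta+N+\Delta,\qquad\mathbb E\langle\Delta,\Delta\rangle_K\to0.$$

**Regret.** Let $\bar\xi$ be the mean nudges of $\hat\pi$. Every policy has $\langle\bar\xi,\bar\xi\rangle_K\le\|p\|^2$ by Jensen's inequality. Hence both $\sqrt m\,\hat{\mathcal V}$ and $\langle\vartheta+N,\bar\xi\rangle_K$ are within $2\|p\|\langle\Delta,\Delta\rangle_K^{1/2}$ of $\mathsf M(\mathrm{emp}(\vartheta+N))$. By (10), both have expectation $F(1)+o(1)$. Since $\sqrt m\,\mathcal V^\star=F(0)$, the first claim follows.

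For fixed $h\in(0,1)$, feasibility of $\hat\pi$ and (10) give
$$\mathbb E\langle\vartheta+(1+h)N,\bar\xi\rangle_K\le F\big((1+h)^2\big)+o(1).$$
If $p$ is log-concave, Theorem 1(a) gives $F((1+h)^2)\le F(1)+\beta(h+h^2/2)$. Subtracting,
$$\mathbb E\langle N,\bar\xi\rangle_K\le\beta+hw/2+o(1)/h.$$
Finally,
$$\sqrt m\,\mathrm{Reg}(\hat\pi)=F(0)-F(1)+\mathbb E\langle N,\bar\xi\rangle_K+o(1).$$
Take the limit in $(K,m)$ and then let $h\downarrow0$. ∎

### A.3 Proof of Lemma 2

Take $e=\hat e$ and $b=\hat b$, and draw $\vartheta_u=\sqrt m\,\theta_u$ i.i.d. from $\nu$. The posterior means $\bar\vartheta_u$ are then i.i.d.

In one stratum, the likelihood of $\vartheta_u=x$ is proportional to $\exp(x\cdot Z-x^\top\Gamma x/2)$. Here $\Gamma=m^{-1}\sum_jV_jV_j^\top$, and $Z$ can be represented as $\Gamma\vartheta_u+\Gamma^{1/2}N$ with $N\sim\gamma$ independent of $(\Gamma,\vartheta_u)$. The posterior mean is continuous in $(\Gamma,Z)$ for $\Gamma\succ0$, and $\Gamma\to I$ in probability. Its second moment is at most $\|\nu\|^2$. The law of $\bar\vartheta_u$ therefore converges to $\hat\nu$ in $W_1$.

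For any learner with mean nudges $\bar\xi$, conditioning on the data and applying (9) and (10) gives
$$\mathbb E\langle\vartheta,\bar\xi\rangle_K=\mathbb E\langle\bar\vartheta,\bar\xi\rangle_K\le\mathbb E\,\mathsf M(\mathrm{emp}\,\bar\vartheta)\to\mathsf M(\hat\nu).$$
Also $\sqrt m\,\mathbb E\mathcal V^\star\to\mathsf M(\nu)$. So the scaled Bayes regret is at least $\mathsf M(\nu)-\mathsf M(\hat\nu)-o(1)$.

The probability that $\vartheta$ violates Assumption 2 tends to zero by the law of large numbers. The scaled regret is always at most $2\|p\|\langle\vartheta,\vartheta\rangle_K^{1/2}$, which is bounded in $L^2$. That event thus contributes $o(1)$, and the bound holds for the supremum over the model. ∎

### A.4 Proof of Lemma 3

**Gaussian effects.** For $\nu=N(0,\tau^2I)$, the law $\hat\nu$ is $N(0,\tau^4(1+\tau^2)^{-1}I)$. By homogeneity,
$$\mathsf M(\nu)-\mathsf M(\hat\nu)=wG(\tau),\qquad G(\tau)\triangleq\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}.$$
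With $x=\tau^2$, the derivative $G'(\tau)$ has the sign of
$$(1+x)^3-x(2+x)^2=1-x-x^2.$$
So $G$ is maximized at $\tau^2=\kappa$. Since $\kappa^2+\kappa=1$ and $1+\kappa=1/\kappa$,
$$\max_{\tau\ge0}G(\tau)=\kappa^{1/2}-\kappa^{3/2}=c_\star. \tag{11}$$

**A perturbation.** Fix $\tau=\sqrt\kappa$ and let $Z\sim\gamma$. Let $\phi_0$ be the Brenier potential from $\gamma$ to $p$. It is finite and convex, and $\nabla\phi_0\in L^2(\gamma)$. By the Gaussian Poincaré inequality, $\phi_0\in L^2(\gamma)$. Write $\phi_0^{(k)}$ for its Hermite component of degree $k$.

Take a smooth, compactly supported vector field $v$, and put $\ell(z)=z\cdot v(z)-\operatorname{div}v(z)$. Let $\nu_h$ be the law of $\Theta_h=\tau(Z+hv(Z))$. Coupling $\Theta_h$ with $\nabla\phi_0(Z)$ gives
$$\mathsf M(\nu_h)\ge\tau w+h\tau\int\ell\,\phi_0\,d\gamma. \tag{12}$$

The standardized observation is
$$O_h=\frac{\Theta_h+N}{\sqrt{1+\tau^2}}=\kappa\big(Z+hv(Z)\big)+\sqrt{1-\kappa^2}\,N.$$
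Its density relative to $\gamma$ is $r_h(y)=\mathbb E\,\mathcal K(Z+hv(Z),y)$, where
$$\mathcal K(z,y)=(1-\kappa^2)^{-d/2}\exp\Big(\frac{|y|^2}2-\frac{|y-\kappa z|^2}{2(1-\kappa^2)}\Big)$$
is the Mehler kernel. For $z$ in a compact set, $\mathcal K$ and its derivatives are bounded uniformly in $y$. Therefore
$$r_h=1+hP\ell+O(h^2),$$
uniformly in $y$ and together with its gradient. Here $P$ is the Mehler operator, which multiplies Hermite degree $k$ by $\kappa^k$. Tweedie's formula gives
$$\frac{\mathbb E[\Theta_h\mid O_h]}{\tau\kappa}=O_h+\frac1\kappa\nabla\log r_h(O_h).$$

Using $(\phi_0,\phi_0^*)$ as a dual pair,
$$\frac{\mathsf M(\hat\nu_h)}{\tau\kappa}\le w+\int\Big[\phi_0\big(y+\kappa^{-1}\nabla\log r_h(y)\big)\,r_h(y)-\phi_0(y)\Big]d\gamma(y).$$
The displacement inside $\phi_0$ is $O(h)$ uniformly. By convexity, the resulting increment of $\phi_0$ is at most
$$Ch\max_{a\in\{\pm1\}^d}|\phi_0(y+a)-\phi_0(y)|.$$
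This maximum is $\gamma$-integrable, because $\phi_0\in L^2(\gamma)$ and translates of $\gamma$ have square-integrable densities. The reverse Fatou lemma therefore gives, as $h\downarrow0$,
$$\mathsf M(\hat\nu_h)\le\tau\kappa w+h\tau\int\big(\kappa\,\phi_0P\ell+\nabla\phi_0\cdot\nabla P\ell\big)d\gamma+o(h). \tag{13}$$

Subtract (13) from (12) and expand in Hermite polynomials. The result is
$$\mathsf M(\nu_h)-\mathsf M(\hat\nu_h)\ge c_\star w+h\tau\int v\cdot\nabla\Psi\,d\gamma+o(h),$$
where
$$\Psi=\sum_{k\ge1}\big[1-\kappa^k(k+\kappa)\big]\phi_0^{(k)}.$$
The sequence $\kappa^k(k+\kappa)$ equals one at $k=1$ and $k=2$, and decreases strictly afterwards.

If $p$ is not Gaussian, then $\phi_0$ is not a polynomial of degree at most two, so $\nabla\Psi\ne0$ in $L^2(\gamma)$. Choose $v$ to make the last integral positive, and take $h>0$ small. The second moment of $\nu_h$ is then close to $\kappa d<d$. ∎

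### A.5 Proof of Theorem 2

Part (a) follows from Lemmas 2 and 3, since $B\ge1$.

For (b), write $\beta=w/\sqrt{1+\tau^2}$; if $\beta=0$, the bound below is immediate. By Theorem 1(b), in the form (8), and by (11),
$$\beta-[F(1)-F(0)]\le w\Big(\frac1{\sqrt{1+\tau^2}}-\sqrt{1+\tau^2}+\tau\Big)=wG(\tau)\le c_\star w.$$
Lemma 1 gives $\limsup\sqrt m\,\sup\mathrm{Reg}(\hat\pi)\le c_\star w$, which matches (a).

For (c), Theorem 1(a) gives $\beta-[F(1)-F(0)]\le\beta/2\le w/2$. Apply Lemma 1 and note that $c_\star>0.3$. ∎

### A.6 Proof of Corollary 2.1

If $\theta=0$, then $F(0)=0$ and $F(1)=w$, so the first claim follows from Lemma 1. If $p$ is log-concave, Theorem 1(a) gives
$$\beta-[F(1)-F(0)]\le F(1)-F(0).$$
The two statements of Lemma 1 then give the second claim. ∎
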